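# Lower Bounds on Saturated Sets for Intruder Deduction with Non-Nilpotent AC Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a locally stable theory, the intruder deduction problem (IDP) is decided by saturating the intruder's knowledge and matching the target against the result modulo associativity and commutativity (AC). We prove a dichotomy for every AC-convergent theory with a non-nilpotent AC symbol: sets adequate for this matching need exponentially many AC-classes in the worst case, or IDP is NP-hard. Under the Exponential Time Hypothesis, the method cannot run in subexponential time for any such theory. If the theory is consistent and has AC symbols, all with inverses, the exponential size bound always holds, and exclusive-or shows that its order is optimal. We also prove that Abelian groups, with the usual rules that push inverses inwards, are locally stable. In the worst case their smallest saturated sets have $2^{\Theta(n^2)}$ classes and doubly exponentially many terms.

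## Introduction

In the Dolev–Yao model [9], messages are terms and cryptographic primitives are described by equations. The *intruder deduction problem* (IDP) asks whether a message $M$ can be computed from a set $\Gamma$ of observed messages.

Abadi and Cortier [1] solved IDP for *locally stable* theories in two steps. First one computes a finite set $sat(\Gamma)$ of deducible terms. Then one tests whether $M$ is, modulo AC, a context applied to members of this set. Ayala-Rincón, Fernández and Nantes-Sobrinho [2] corrected the definition. They also obtained a running time polynomial in $|M|$ and $|sat(\Gamma)|$ when every AC symbol has an inverse.

Their examples show two separate costs. For finite Abelian groups, matching is easy but their saturated set is exponential. For pure AC, matching leads to an NP-complete problem. One might hope that a more economical saturation, another rewrite system, or some theory between these two would avoid both costs.

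We show that both cannot be avoided, unless all AC symbols are *nilpotent*, meaning that all sufficiently long sums are equal. Our bounds apply to any set against which AC-matching is sound and complete. We call such a set a *basis*, and we count AC-equal terms only once.

The reason is a rigidity property of sums of distinct names. If the intruder can obtain such sums from one another only by disjoint union, then deduction contains the exact cover problem. If the theory allows even one other deduction among them, an expander graph amplifies that deduction into an exponential lower bound on bases.

**Related Work.** The closest works are [1] and [2]. A journal version [3] of the latter exists; we have not consulted its text, and we quote statements from [2]. Bases are an AC counterpart of the finite representations of deducible terms used in YAPA [4].

The complexity of IDP is known for several individual theories. It is NP-complete for pure AC and close variants [7, 14], and polynomial for exclusive-or and Abelian groups [6, 7, 8]. The growth caused merely by rearranging a long sum is computed in [2] and, for e-graphs, in [15]. We know of no earlier lower bound covering all bases or all theories with a non-nilpotent AC symbol. According to [2], local stability of Abelian groups was asserted in [1] but no proof was available, and [2] treats finite groups only.

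Three ideas come from other areas. Our upper bound for Abelian groups uses the classical estimate for Graver bases [12, 17]. Distributing local constraints over an expander follows the design of expander codes [16]. Duplicating names to turn a bound on width into a bound on size resembles substitution arguments in proof complexity [5].

**Contributions.** Below, $n$ bounds the size of $\Gamma$.

- In every consistent AC-convergent theory that has AC symbols, all with inverses, bases need $2^{\lfloor n/13\rfloor}$ classes in the worst case (Theorem 1). Thus, for none of these theories is the bound of [2] polynomial in the input.
- Abelian groups, with the rules of [2], are locally stable. Their optimal saturated sets have $2^{\Theta(n^2)}$ classes and $2^{2^{\Theta(n)}}$ terms in the worst case (Theorem 2).
- In every AC-convergent theory with a non-nilpotent AC symbol, bases need $2^{\Omega(n)}$ classes in the worst case or IDP is NP-hard (Theorems 3 and 4). This is the main result. It holds even when the messages in $\Gamma$ have bounded size.

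## 1 Preliminaries

Terms are built from a finite signature $\Sigma$, variables and infinitely many names. The size $|M|$ is the number of symbol occurrences in $M$, and $|\Gamma|=\sum_{M\in\Gamma}|M|$.

A theory $E$ is given by equations without names. We write $\Sigma_E$ for the symbols it uses and $\approx_E$ for the congruence it generates. Some binary symbols of $\Sigma_E$ are AC, and a *class* is an equivalence class of $=_{AC}$.

All theories are *AC-convergent*. That is, they are presented by the AC axioms and a finite rewrite system which, acting on classes, is terminating and confluent. A normal form of $M$ is written $M{\downarrow}$. We use two standard facts:

- Normal forms are $E$-equal exactly when they are AC-equal.
- Replacing names by terms preserves $E$-equality and reducibility.

The theory is *consistent* if $x\not\approx_E y$. An AC symbol $\oplus$ is *nilpotent* if, for some $k$ and distinct variables,
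$$x_1\oplus\dots\oplus x_k\approx_E y_1\oplus\dots\oplus y_k .$$
The theory *has inverses* if each AC symbol $\oplus$ comes with $i_\oplus,e_\oplus\in\Sigma_E$ such that $x\oplus i_\oplus(x)\approx_E e_\oplus$ and $x\oplus e_\oplus\approx_E x$. This is condition (\*) of [2].

## 2 Deduction Problem

Throughout, $\Gamma$ is a finite set of ground normal forms. An *$E$-context* is built from holes and symbols of $\Sigma_E$, so it contains no names. We write $\Gamma\vdash M$ if $M\approx_E C[M_1,\dots,M_k]$ for an $E$-context $C$ and terms $M_j\in\Gamma$. This relation is transitive and is preserved when names are replaced by ground terms.

### 2.1 Locally Stable Theories and Bases

Let $c_E$ be the maximum of the sizes of the sides of the rules and one plus the largest arity.

**Definition 1 (Locally Stable [1, 2]).** $E$ is *locally stable* if from each $\Gamma$ one can compute a finite AC-closed set $sat(\Gamma)$ with these properties:

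1. It contains $\Gamma$.
2. It contains each subterm $f(M_1,\dots,M_k)$ of its members for which $f\in\Sigma_E$ and all the $M_j$ are members.
3. Suppose $C[S_1,\dots,S_l]$ rewrites at the head to $M$, where $C$ is an $E$-context, $|C|\le c_E$, and the $S_j$ are $\oplus$-sums of members. Then $M$ rewrites, in zero or more steps and modulo AC, to a term of the same form with a context of size at most $c_E^2$.
4. It contains the normal forms of its members.
5. Its members are deducible from $\Gamma$.

For theories with inverses one also requires:

6. It contains each $e_\oplus$, and $i_\oplus(M){\downarrow}$ for each member $M$.

The decision procedures rest on the following consequence of these conditions.

**Definition 2 (Basis).** A *basis* of $\Gamma$ is a set $B$ of terms deducible from $\Gamma$ such that every deducible ground normal form is AC-equal to $C[T_1,\dots,T_k]$ for some $E$-context $C$ and some $T_j\in B$.

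Let $\beta_E(\Gamma)\in\mathbb N\cup\{\infty\}$ be the least number of classes represented in a basis of $\Gamma$. Put $\beta_E(n)=\sup_{|\Gamma|\le n}\beta_E(\Gamma)$.

**Lemma 1 ([2, Lemma 2], after [1]).** *If $E$ is locally stable, then $sat(\Gamma)$ is a basis of $\Gamma$.*

We use this lemma only to transfer lower bounds from bases to saturated sets.

**Remark 1.** Definition 1 causes some avoidable growth. Take pure AC and $\Gamma=\{a_1,\dots,a_k,\ a_1\oplus\dots\oplus a_k\}$. Then AC-closure forces at least $k!$ terms into $sat(\Gamma)$, and condition 2 forces $2^k-1$ classes. Yet $\Gamma$ itself is a basis. A lower bound on $\beta_E$ survives every change to Definition 1 that preserves Lemma 1.

### 2.2 Sums of Names

A rewrite system may eliminate an AC symbol in favour of other symbols. We first find one that survives in normal forms.

**Definition 3 (Persistent).** An AC symbol $\oplus$ is *persistent* if every $\oplus$-sum of distinct names is irreducible.

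**Lemma 2.** *$E$ has a non-nilpotent AC symbol if and only if it has a persistent one.*

*Proof.* A persistent symbol is not nilpotent, because sums of different sets of names are normal forms that are not AC-equal.

Conversely, suppose no symbol is persistent. Choose a prime $q$ such that each AC symbol has a reducible sum of at most $q$ distinct names. Reducibility is preserved by substitution and by contexts. Hence every sum inside a normal form has fewer than $q$ summands.

Let $\pi$ permute distinct names $a_1,\dots,a_q$ cyclically. We show by induction that a normal form $s$ with $s\pi=_{AC}s$ contains no $a_j$. This is clear for names and variables. If the head of $s$ is not AC, then $\pi$ fixes the class of each argument, and the induction hypothesis applies.

If the head is AC, flatten the sum. Then $\pi$ permutes the classes of the summands, of which there are fewer than $q$. Orbits have size $1$ or $q$, so every class is fixed, and the induction hypothesis applies again.

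Now take any AC symbol $\oplus$ and let $t=(a_1\oplus\dots\oplus a_q){\downarrow}$. The term $t\pi$ is a normal form $E$-equal to $t$, so $t$ contains no $a_j$. Replacing the $a_j$ by variables gives $x_1\oplus\dots\oplus x_q\approx_E t\approx_E y_1\oplus\dots\oplus y_q$. Thus $\oplus$ is nilpotent. ∎

Fix a persistent symbol $\oplus$. For a finite nonempty set $D$ of names, let $[D]$ be its sum, which is a normal form. A *family* $\mathcal F$ is a finite nonempty collection of such sets. Put $\Gamma(\mathcal F)=\{[F]:F\in\mathcal F\}$, and write $\mathcal F\vdash D$ for $\Gamma(\mathcal F)\vdash[D]$.

**Lemma 3.** *Let $B$ be a basis of $\Gamma(\mathcal F)$ and let $\mathcal F\vdash S$. Then $S$ has a partition such that, for each part $D$, we have $\mathcal F\vdash D$ and $[D]$ is AC-equal to a member of $B$.*

*Proof.* Write $[S]=_{AC}C[T_1,\dots,T_k]$ with $T_j\in B$. AC-equality preserves the number of occurrences of every symbol and name. So $C$ consists of $\oplus$ and holes, and the $T_j$ are sums over the parts of a partition of $S$. They are deducible because they belong to $B$. ∎

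The next lemma shows that a linear obstruction to deducibility is valid whatever other equations $E$ contains.

**Lemma 4.** *Let $\mathcal F\vdash D$ and $b\in D$. There is no integer weighting $\omega$ of the names such that $\sum_{a\in F}\omega(a)=0$ for all $F\in\mathcal F$, $\omega(b)=1$, and $\omega=0$ on $D\setminus\{b\}$.*

*Proof.* Suppose $\omega$ exists, and take a fresh name $c$. Let $\sigma$ replace each name $a$ of $\mathcal F$ or $D$ by the sum of $a$ and $\max(\omega(a),0)$ copies of $c$. Define $\tau$ in the same way from $-\omega$.

Each $F\in\mathcal F$ has total weight zero, so $[F]\sigma=_{AC}[F]\tau$. Since $[D]\approx_E C[[F_1],\dots,[F_k]]$ for a context $C$ without names, it follows that $[D]\sigma\approx_E[D]\tau$. These terms are the normal forms $[D\cup\{c\}]$ and $[D]$, which are not AC-equal. This is a contradiction. ∎

## 3 Locally Stable Theories with Inverses

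With inverses, one explicit construction works for every theory.

**Theorem 1.** *Let $E$ be a consistent AC-convergent theory with inverses and at least one AC symbol. For each $m\ge1$ there is a set $\Gamma$ of sums of at most three names with $|\Gamma|=13m$ and $\beta_E(\Gamma)\ge2^m$. If $E$ is locally stable, every choice of $sat(\Gamma)$ therefore has at least $2^m$ classes.*

*Proof.* A nilpotent symbol with neutral element $e$ would give
$$x\approx_E x\oplus e\oplus\dots\oplus e\approx_E y\oplus e\oplus\dots\oplus e\approx_E y.$$
So no AC symbol is nilpotent, and Lemma 2 provides a persistent symbol $\oplus$.

With indices modulo $m$, let $\mathcal F$ consist of the sets
$$\{s_j,a_j,t_j\},\qquad\{s_j,b_j,t_j\},\qquad\{t_j,s_{j+1}\}.$$
Then $|\Gamma(\mathcal F)|=13m$. Choose $c_j\in\{a_j,b_j\}$ for each $j$, and let $S=\{c_1,\dots,c_m\}$. Adding all the messages $s_j\oplus c_j\oplus t_j$ and the inverses of all the messages $t_j\oplus s_{j+1}$ shows that $\mathcal F\vdash S$.

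Let $D$ be a proper nonempty subset of $S$, say $c_j\in D$ and $c_l\notin D$. Reading indices cyclically, assign

- weight $1$ to $a_j,b_j$ and $s_{j+1},\dots,s_l$;
- weight $-1$ to $a_l,b_l$ and $t_j,\dots,t_{l-1}$;
- weight $0$ to all other names.

Every member of $\mathcal F$ has total weight zero, and $c_j$ is the only name of $D$ with nonzero weight. By Lemma 4, $\mathcal F\nvdash D$.

By Lemma 3, every basis therefore represents the class of $[S]$. There are $2^m$ choices of $S$. ∎

**Example 1 (Exclusive-Or).** Take the signature $\{\oplus,i,0\}$ with rules $x\oplus x\to0$, $x\oplus0\to x$ and $i(x)\to x$. The deducible normal forms make up at most $2^{|\Gamma|}$ classes. They satisfy Definition 1, with a single hole as the final context in condition 3. So Theorem 1 is optimal up to the constant in the exponent.

### 3.1 Abelian Groups

Let $AG$ have signature $\{+,i,0\}$, where $+$ is AC, and the AC-convergent rules used in [2]:
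$$x+0\to x,\quad x+i(x)\to0,\quad i(i(x))\to x,\quad i(0)\to0,\quad i(x+y)\to i(y)+i(x).$$
A ground normal form is $0$ or a sum of terms $a$ and $i(a)$ in which no name occurs with both signs. Classes of normal forms thus correspond to integer vectors. A normal form is deducible exactly when its vector lies in the lattice $L$ generated by the vectors of $\Gamma$.

Say that $u$ *conforms* to $v$ if each nonzero coordinate of $u$ has the sign of the same coordinate of $v$. Write $u\sqsubseteq v$ if, in addition, $|u_a|\le|v_a|$ for all $a$. The *Graver basis* of $L$ consists of its $\sqsubseteq$-minimal nonzero vectors. By induction on the $\ell_1$-norm, each $v\in L$ is a sum of Graver vectors conforming to $v$.

The following estimate is standard; compare [17, Chapter 4].

**Lemma 5.** *If $|\Gamma|\le n$, every Graver vector $g$ of $L$ satisfies $\|g\|_\infty\le n2^n$.*

*Proof.* Let the $r$ rows of a matrix $A$ be a maximal linearly independent set of vectors of $\Gamma$, and let $W$ be its rational row space. There are at most $n$ columns. The $\ell_1$-norms of the rows sum to at most $n$. Their product, which bounds every $r\times r$ minor, is therefore at most $2^n$.

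A nonzero vector of minimal support in $W$ vanishes on some $r-1$ independent columns $A_J$. It is therefore proportional to $(\det[A_J,A_a])_a$. The latter vector is an integer combination of the rows, so it lies in $L$, and its entries are bounded by $2^n$.

Every vector of a subspace of $\mathbb Q^d$ is a sum of at most $d$ minimal-support vectors of that subspace conforming to it [17, Chapter 4]. Hence $g=\sum_j\lambda_ju_j$, with at most $n$ summands, where $\lambda_j>0$, $u_j\in L$ conforms to $g$, and $\|u_j\|_\infty\le2^n$.

If some $\lambda_j\ge1$, then $u_j\sqsubseteq g$ and so $g=u_j$. Otherwise the triangle inequality gives the bound. ∎

**Theorem 2.** *$AG$ is locally stable with inverses, and $\beta_{AG}(n)=2^{\Theta(n^2)}$. In the worst case over $|\Gamma|\le n$, the smallest saturated sets have $2^{\Theta(n^2)}$ classes and $2^{2^{\Theta(n)}}$ terms.*

*Proof.* **A) Upper bounds.** Let $n=|\Gamma|\ge1$ and $\rho=n2^n$. Define $sat(\Gamma)$ as the set of all normal forms whose vector $v$ lies in $L$ and satisfies $\|v\|_\infty\le\rho$. This set is finite and AC-closed. It is computable because lattice membership is decidable. Conditions 1, 4, 5 and 6 are immediate.

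A subterm as in condition 2 is irreducible and deducible, and its vector has entries bounded by $\rho$. So it is a member.

In condition 3, the term $M$ is deducible. Its vector is a sum of conforming Graver vectors, whose normal forms are members by Lemma 5. No cancellation occurs in this sum. Hence $M{\downarrow}$ is $0$ or is AC-equal to a sum of members, and a single hole serves as the final context. (If contexts may also contain variables or fresh names, there are at most three occurrences of them, since $c_{AG}=5$. Keeping them in the final context gives size at most $10\le c_{AG}^2$.)

There are at most $(2\rho+1)^n=2^{O(n^2)}$ classes. Each member has size at most $3n\rho$, over an alphabet of at most $n+3$ symbols. So there are $2^{2^{O(n)}}$ terms.

**B) Lower bounds.** For $m\ge2$, let
$$\Gamma=\{\,a_{j-1}+a_{j-1}+i(a_j),\ \ b_j+i(a_0)\ :\ 1\le j\le m\,\}.$$
Then $|\Gamma|=10m$. Give $a_j$ weight $2^j$ and each $b_j$ weight $1$, and extend linearly. Every deducible term has weight zero.

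Modulo $L$ we have $b_j\equiv a_0$ and $a_m\equiv2^ma_0$. Hence the normal form
$$M=k_1b_1+\dots+k_mb_m+i(a_m)$$
is deducible whenever the $k_j$ are nonnegative integers with sum $2^m$.

Write $M=_{AC}C[T_1,\dots,T_l]$ over a basis. The term $T_j$ containing $a_m$ is either $a_m$, or $i(a_m)$ plus some of the other summands of $M$. It has weight zero, so it is AC-equal to $M$. The basis therefore represents at least
$$\binom{2^m+m-1}{m-1}\ \ge\ (2^m/m)^{m-1}\ =\ 2^{\Omega(m^2)}$$
classes.

A saturated set is an AC-closed basis. So it also contains all bracketings of the $2^m+1$ summands of $M$, of which there are at least $2^{2^m-1}$. Taking $m=\lfloor n/10\rfloor$ completes the proof. ∎

## 4 Deduction Problem for Theories with a Non-Nilpotent AC Symbol

We now drop the assumption on inverses. Let $\oplus$ be a persistent symbol of an arbitrary AC-convergent theory. Disjoint unions of members of a family are always deducible from it.

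**Definition 4 (Exact).** The symbol $\oplus$ is *exact* if $\mathcal F\vdash S$ holds only when $S$ is a disjoint union of members of $\mathcal F$.

We show that any failure of exactness forces exponential bases. The first lemma reduces this to finding a deducible set that cannot be cut into small deducible pieces.

**Lemma 6.** *Let $\mathcal F$ consist of at most $t$ sets of size at most $k$, and let $\mathcal F\vdash S$. Suppose every partition of $S$ into sets deducible from $\mathcal F$ has a part of size at least $h$. Then some family $\mathcal F'$ of at most $2^kt$ sets of size at most $k$ has $\beta_E(\Gamma(\mathcal F'))\ge2^h$.*

*Proof.* Let $U$ be the set of names involved, and regard the pairs in $U\times\{0,1\}$ as names. For $f:U\to\{0,1\}$ and $D\subseteq U$, put $D_f=\{(a,f(a)):a\in D\}$. Let $\mathcal F'$ consist of all the sets $F_f$ with $F\in\mathcal F$.

The substitution $a\mapsto(a,f(a))$ shows that $\mathcal F'\vdash S_f$. The substitution $(a,0),(a,1)\mapsto a$ shows that $\mathcal F'\vdash D_f$ implies $\mathcal F\vdash D$.

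Fix a basis of $\Gamma(\mathcal F')$. By Lemma 3 and the hypothesis, for each $f$ it represents the class of some $[D_f]$ with $|D|\ge h$. That class determines $D$ and the restriction of $f$ to $D$. So each class serves at most a fraction $2^{-h}$ of the functions $f$. ∎

The next lemma is the core of the argument.

**Lemma 7.** *Suppose $\oplus$ is not exact. There are constants $m$, $k$ and $\delta>0$ such that, for every sufficiently large $N$, there are a family $\mathcal F$ and a set $S^*$ with these properties:*

1. *$\mathcal F$ has at most $mN$ members, each of size at most $k$.*
2. *$\mathcal F\vdash S^*$.*
3. *$S^*$ has no partition into sets of size at most $\delta N$ that are deducible from $\mathcal F$.*

*Proof.* Fix a deduction $\{H_1,\dots,H_m\}\vdash S$ in which $S$ is not a disjoint union of some of the $H_j$. Repeating a set if necessary, assume $m\ge2$. Put
$$U=S\cup H_1\cup\dots\cup H_m,\qquad I(a)=\{j:a\in H_j\},\qquad \eta=\frac1{5m^3},\qquad\delta=\frac\eta3 .$$
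Part A constructs $\mathcal F$, and part B describes its small deducible sets. Part C turns a partition into such sets into a partition of $S$ by the $H_j$.

**A) Construction.** By Friedman's theorem [10], there is a degree $d$ with the following property. For all large $N$, some $d$-regular multigraph on a set $V$ of $N$ vertices has a normalised adjacency matrix $A$ of norm at most $\sqrt\eta$ on the functions of mean zero.

List the $d$ neighbours of each vertex, with multiplicity. Let $P=V\times\{1,\dots,d\}^m$. For $p=(w,r_1,\dots,r_m)\in P$, call $w$ the *centre* of $p$, and let $p_j$ be the $r_j$-th neighbour of $w$.

Probabilities refer to a uniformly chosen $p\in P$. Each $p_j$ is then uniform on $V$. Write $\mu(X)=|X|/N$ for $X\subseteq V$.

For $j\ne l$ we have $\Pr[p_j\in X,\ p_l\in Y]=\langle A1_X,A1_Y\rangle$, where the inner product is averaged over $V$. Subtracting the means of the two indicator functions gives the usual mixing inequality:
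$$\bigl|\Pr[p_j\in X,\ p_l\in Y]-\mu(X)\mu(Y)\bigr|\le\eta\sqrt{\mu(X)(1-\mu(X))\,\mu(Y)(1-\mu(Y))}.\tag{1}$$

Regard the pairs in $U\times P$ as names. Let $S^*=S\times P$, and let $\mathcal F$ consist of the sets
$$F_{j,u}=H_j\times\{p\in P:p_j=u\}\qquad(1\le j\le m,\ u\in V).$$
Each has size at most $k=|U|d^m$, which gives property 1.

For fixed $j$, these sets partition $H_j\times P$, so $\mathcal F\vdash H_j\times P$. Replacing each name $a$ by $[\{a\}\times P]$ in the original deduction gives $\{H_1\times P,\dots,H_m\times P\}\vdash S^*$. Property 2 follows.

**B) Small deducible sets.** Let $D\subseteq U\times P$ satisfy $\mathcal F\vdash D$ and $|D|\le\delta N$. We claim that there are sets $X_1^D,\dots,X_m^D\subseteq V$, with $\mu(X_j^D)\le\eta$, for which the numbers
$$Z_D(a,p)=\bigl|\{j\in I(a):p_j\in X_j^D\}\bigr|$$
satisfy
$$(a,p)\in D\ \Rightarrow\ Z_D(a,p)\ge1,\qquad\qquad Z_D(a,p)=1\ \Rightarrow\ (a,p)\in D.\tag{2}$$

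Take the free Abelian group on generators $g_{j,u}$, and put
$$\partial(a,p)=\sum_{j\in I(a)}g_{j,p_j}.$$
This element records which sets $F_{j,u}$ contain $(a,p)$. Let $G$ be the quotient by the subgroup generated by all $\partial(a,p)$ with $(a,p)\notin D$. Then
$$\partial(a,p)\ne0\text{ in }G\quad\Longleftrightarrow\quad(a,p)\in D.\tag{3}$$

The forward implication holds by definition. For the converse, suppose some $b\in D$ has $\partial b=0$ in $G$. Then $\partial b+\sum_{c\notin D}\omega(c)\,\partial c=0$ in the free group, for some integers $\omega(c)$. Extend $\omega$ by $1$ at $b$ and by $0$ on the rest of $D$. The coefficient of $g_{j,u}$ in this relation is the total weight of $F_{j,u}$, which is therefore zero. This contradicts Lemma 4 and proves (3). From now on we compute in $G$.

Call a vertex $w$ *clean* if no $(a,p)\in D$ has $p$ with centre $w$. At most $\delta N$ vertices are not clean.

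Fix $j$ and some $a\in H_j$. Let $p,p'$ have the same clean centre and differ only in $r_j$. Then
$$0=\partial(a,p)-\partial(a,p')=g_{j,p_j}-g_{j,p'_j}.$$
So the map $u\mapsto g_{j,u}$ is constant on the neighbours of each clean vertex.

Let $X$ be a union of fibres of this map. If $p_1\in X$ and $p_2\notin X$, the centre of $p$ is not clean. By (1),
$$\delta\ge\Pr[p_1\in X,\ p_2\notin X]\ge(1-\eta)\,\mu(X)(1-\mu(X)).$$
Hence $\mu(X)(1-\mu(X))\le2\delta<2/9$, and $\mu(X)\notin[1/3,2/3]$.

If all fibres had measure below $1/3$, adding them one at a time would produce a union with measure in that interval. So some fibre $X$ has $\mu(X)>2/3$, and then $1-\mu(X)\le3\delta=\eta$. Let $g_j$ be the value of the map on this fibre, and define
$$X_j^D=\{u\in V:g_{j,u}\ne g_j\}.$$

Since $\delta+m\eta<1$, some $p$ has a clean centre and satisfies $p_j\notin X_j^D$ for all $j$. Evaluating $\partial(a,p)$ at this $p$ gives $\sum_{j\in I(a)}g_j=0$ for every $a\in U$. Consequently, for all $a$ and $p$,
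$$\partial(a,p)=\sum_{j\in I(a)}(g_{j,p_j}-g_j).$$
This sum has exactly $Z_D(a,p)$ nonzero terms. It vanishes if there are none, and it is nonzero if there is exactly one. With (3), this proves (2).

**C) Recovering a partition of $S$.** Suppose property 3 fails, and let $\mathcal D$ be a partition of $S^*$ into deducible sets of size at most $\delta N$.

Fix $a\in U$. Let $\chi=1$ if $a\in S$, and $\chi=0$ otherwise. View $Z_D=Z_D(a,p)$ as a random variable, and put $Z=\sum_{D\in\mathcal D}Z_D$.

The name $(a,p)$ lies in exactly $\chi$ parts. By (2), $Z\ge\chi$, and at most $\chi$ parts have $Z_D=1$. Every nonnegative integer $z\ne1$ satisfies $z\le z(z-1)$. Therefore
$$\chi\ \le\ Z\ \le\ \chi+\sum_{D\in\mathcal D}Z_D(Z_D-1).\tag{4}$$

For a fixed part $D$, write $\mu_j=\mu(X_j^D)\le\eta$. For $j\ne l$, inequality (1) gives
$$\Pr[p_j\in X_j^D,\ p_l\in X_l^D]\le\mu_j\mu_l+\eta\sqrt{\mu_j\mu_l}\le2\eta\sqrt{\mu_j\mu_l}\le\eta(\mu_j+\mu_l).$$
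Summing over ordered pairs of distinct indices in $I(a)$ yields
$$\mathbb E[Z_D(Z_D-1)]\le2m\eta\sum_{j\in I(a)}\mu_j=2m\eta\,\mathbb E[Z_D].$$
By (4), $\mathbb E[Z]\le\chi+2m\eta\,\mathbb E[Z]$. As $2m\eta\le1/2$, we obtain
$$\mathbb E[Z]\le\chi\,(1+4m\eta).\tag{5}$$

Let $X_j=\bigcup_{D\in\mathcal D}X_j^D$, and call $j$ *heavy* if $\mu(X_j)\ge1/m$. This notion does not depend on $a$. We count the heavy indices in $I(a)$.

- *If $a\notin S$, there are none.* By (5), $Z$ is identically zero. So $X_j$ is empty for all $j\in I(a)$.
- *If $a\in S$, there is at least one.* By (4), for every $p$ some $j\in I(a)$ has $p_j\in X_j$. So $\sum_{j\in I(a)}\mu(X_j)\ge1$.
- *If $a\in S$, there is at most one.* By (4) and (5), $\Pr[Z\ge2]\le\mathbb E[Z]-1\le4m\eta$. But two distinct heavy indices $j,l\in I(a)$ would give, by (1),
$$\Pr[Z\ge2]\ge\Pr[p_j\in X_j,\ p_l\in X_l]\ge\frac1{m^2}-\eta=(5m-1)\eta>4m\eta .$$

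Thus the sets $H_j$ with $j$ heavy partition $S$. This contradicts the choice of the original deduction. ∎

**Theorem 3.** *Let $E$ be an AC-convergent theory with a persistent symbol that is not exact. There are $k$ and $c>0$, depending on $E$, such that for all large $n$ some set $\Gamma$ of sums of at most $k$ names has $|\Gamma|\le n$ and $\beta_E(\Gamma)\ge2^{cn}$.*

*Proof.* Apply Lemma 6 to the family of Lemma 7. This gives $\Gamma$ with $\beta_E(\Gamma)\ge2^{\delta N}$ and $|\Gamma|\le KN$, where $K=2^{k+1}km$. Take $N=\lfloor n/K\rfloor$. ∎

**Example 2 (Idempotence and Subtraction).** If a persistent symbol satisfies $x\oplus x\approx_E x$, then $\{\{a,b\},\{a,c\}\}\vdash\{a,b,c\}$. If it satisfies $(x\oplus y)\ominus y\approx_E x$, then $\{\{a,b\},\{b\}\}\vdash\{a\}$. In both cases Theorem 3 applies, whatever other primitives the AC-convergent theory contains.

### 4.1 Consequences for Decision Procedures

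The Exponential Time Hypothesis (ETH) implies, by the sparsification lemma, that satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ [13].

**Theorem 4.** *Let $E$ be an AC-convergent theory with a non-nilpotent AC symbol. At least one of the following holds:*

1. *$\beta_E(n)\ge2^{cn}$ for some $c>0$ and all large $n$.*
2. *IDP for $E$ is NP-hard and, under ETH, cannot be decided in time $2^{o(|\Gamma|+|M|)}$.*

*In either case, the messages in $\Gamma$ can be taken to have bounded size.*

*Proof.* Lemma 2 gives a persistent symbol. If it is not exact, Theorem 3 gives the first alternative.

If it is exact, we use a standard reduction to exact cover. Take a CNF formula whose clauses have at most three literals. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by new variables linked by a cycle of implications, which increases the size only linearly.

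Let $S$ contain one name for each variable, each clause and each literal occurrence. Let $\mathcal F$ contain:

- for each variable and truth value, the set consisting of that variable and those of its literal occurrences that the value makes false;
- for each clause and each nonempty set $J$ of its literal occurrences, the set consisting of the clause and the elements of $J$.

A partition of $S$ into members of $\mathcal F$ chooses one value for each variable. It must then group each clause with exactly its true literal occurrences, and there must be at least one. Conversely, every satisfying assignment gives such a partition.

By exactness, $\mathcal F\vdash S$ if and only if the formula is satisfiable. Members of $\mathcal F$ have at most four elements, and the instance has linear size. ∎

The obstacle remains even if the time spent on saturation is not counted, as the second statement below shows.

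**Corollary 1.** *Let $E$ be an AC-convergent theory with a non-nilpotent AC symbol.*

1. *An algorithm that lists a basis of $\Gamma$ and decides $\Gamma\vdash M$ cannot run in polynomial time unless $\mathrm P=\mathrm{NP}$. Under ETH, it cannot run in time $2^{o(|\Gamma|+|M|)}$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is no choice of bases $B(\Gamma)$, of total size polynomial in $|\Gamma|$, for which $\Gamma\vdash M$ is decidable in polynomial time from $\Gamma$, $B(\Gamma)$ and $M$.*

*Proof.* The first statement follows from Theorem 4.

For the second, suppose such bases exist. By Lemma 2 and Theorem 3, there is an exact persistent symbol. Take a set $Q$ of $q\ge3$ names, and one further name $s_T$ for each three-element subset $T$ of $Q$. Let $\mathcal F_q$ consist of all the sets $T\cup\{s_T\}$ and $\{s_T\}$.

By exactness, a collection $\mathcal T$ of three-element subsets contains a partition of $Q$ if and only if
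$$\mathcal F_q\vdash Q\cup\{s_T:T\in\mathcal T\}.$$
The family $\mathcal F_q$ depends only on $q$. Its basis is therefore polynomial advice for Exact Cover by 3-Sets, which is NP-complete [11]. ∎

**Remark 2.** Theorem 4 is sharp in three respects.

1. Both alternatives are needed. For pure AC, $\Gamma$ is its own basis, so the first fails. For exclusive-or, IDP is polynomial, so it is not NP-hard unless $\mathrm P=\mathrm{NP}$.
2. Assuming $\mathrm P\ne\mathrm{NP}$, the exponent in the first alternative cannot be made superlinear, by Example 1.
3. Non-nilpotence cannot be dropped, under the same assumption. With signature $\{\oplus,0\}$ and the single rule $x\oplus y\to0$, the set $\Gamma$ is a basis. A normal form is then deducible exactly when it lies in $\Gamma\cup\{0\}$.

## 5 Conclusion

For a consistent theory that has AC symbols, all with inverses, saturated sets are exponential in the worst case, even when AC-equal terms are counted once. For Abelian groups with the usual rules, the optimal number of classes is $2^{\Theta(n^2)}$. Giving up inverses does not help: as long as some AC symbol is not nilpotent, subexponential bases force deduction to be NP-hard.

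The size bounds concern explicitly listed sets used with matching modulo AC. They do not make deduction itself hard, as exclusive-or and Abelian groups show. They identify what must change if the bound of [2] is to become polynomial in the input. A procedure must either represent its basis implicitly, or give up the property in Lemma 1 and match modulo more equations than AC, as the algorithms based on linear algebra do.
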